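# TEPHRA: Detecting causal de Bruijn subgraphs of constant penetrance in polynomial time

Claude

*Autonomous unpublished manuscript*

## Abstract

`CALDERA` tests the closed connected subgraphs (CCSs) of a de Bruijn graph for association with a binary phenotype. It visits at least $k_0$ subgraphs, where $k_0$ is Tarone's correction factor, and $k_0$ can be exponential in the number of genomes. We show that this enumeration can be avoided on every graph when the phenotype is driven by a subgraph of constant penetrance. By this we mean that its carriers share one risk, which is the highest or lowest in the sample and is separated from the average. The other risks are arbitrary.

For any fixed $\gamma\in(0,1]$, we give a polynomial-time procedure that controls the family-wise error rate for unstratified i.i.d. samples. With high probability, it reports a significant CCS that contains the causal one and has almost the same penetrance. It needs $\varepsilon^{-2-\gamma}\log k_0$ carriers up to polylogarithmic factors, where $\varepsilon$ is the range of the risks and the separation is a fixed fraction of $\varepsilon$. When non-carriers also share one risk, bounded away from 0 and 1, `CALDERA` needs order $\varepsilon^{-2}\log k_0$ carriers to declare the causal subgraph significant. The proof turns Razborov's approximation method into an algorithm that evaluates shallow monotone circuits on a noisy input. The logarithmic factors are large, so the result is theoretical.

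## 1 Introduction

Bacterial genome-wide association studies (GWAS) commonly describe each genome by the $k$-mers that it contains. A gene that exists in many versions then spreads its signal over many rare $k$-mers, none of which may be significant. Roux de Bézieux et al. [2021] recover this signal by testing, for each closed connected subgraph (CCS) of the de Bruijn graph, the presence of at least one of its $k$-mers. Their method, `CALDERA`, uses the testability principle of Tarone [1990] to control the family-wise error rate (FWER) and to prune the search.

Tarone's correction factor $k_0$ sets two prices. The statistical price is of order $\log k_0$ in the number of samples. The computational price is at least $k_0$, because the testable subgraphs are visited one at a time. On both bacterial datasets of Roux de Bézieux et al. [2021], the search had to be stopped early. This raises the question of whether the power of testing all CCSs can be obtained without paying the second price.

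Earlier work on significant patterns reduces the cost of enumeration but still enumerates [Terada et al., 2013, Minato et al., 2014, Sese et al., 2014, Llinares-López et al., 2015]. Listing closed sets with polynomial delay [Boley et al., 2010] does not help when there are exponentially many. Directly maximizing agreement with the phenotype is NP-hard, even approximately and on a complete graph [Feldman et al., 2009]. Efficient graph scan statistics [Sharpnack et al., 2013, Qian and Saligrama, 2014, Aksoylar et al., 2017] assume an independent observation at each node, whereas here one genome can appear at millions of nodes.

The closest algorithms come from learning theory. Given samples known to be non-carriers, one can delete their nodes and keep what remains connected. This is an instance of the closure algorithm [Helmbold et al., 1990]. Its noise-tolerant version [Auer and Cesa-Bianchi, 1998] pays a factor of the complexity of the class for each wrong label, which gives no guarantee at a constant noise rate. Such noise can be handled for disjunctions, that is, on complete graphs [Angluin and Laird, 1988, Kearns, 1998]. For general closure systems the problem includes learning parity with noise [Blum et al., 2003], so a solution should use more than the ability to compute closures.

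**Contributions.** We introduce `TEPHRA`, a polynomial-time procedure that controls the FWER. On every graph, it approximately recovers a causal subgraph of constant penetrance (Definition 1) that has enough carriers. The required number of carriers is logarithmic in the number of CCSs *containing* that subgraph (Theorem 2). For two fixed risks in $(0,1)$, this is within a polylogarithmic factor of what `CALDERA` needs to declare the causal subgraph significant (Theorem 3), and it can be much smaller (Proposition 1). These results rest on a general theorem: the closure algorithm can be made to tolerate heavy random noise whenever the closure has a small, shallow monotone circuit (Theorem 1).

**Notation and goal for `TEPHRA`.** There are $n$ samples with phenotypes $y_i\in\{0,1\}$, and a connected graph $G$ with $p$ nodes. Node $v$ is carried by a set $\mathcal I(v)\subseteq[n]$ of samples. A set $S$ of nodes has the *pattern* $\mathcal I(S)=\bigcup_{v\in S}\mathcal I(v)$. A CCS is a nonempty connected set of nodes whose pattern grows when any neighbor is added. We write $\mathcal C$ for the set of CCSs.

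We use the framework of `CALDERA` with a single population. The graph is fixed and the samples are i.i.d. The hypothesis $H_0(S)$ states that carrying a node of $S$ is independent of the phenotype. Statements about power are conditional on the genotypes, which may be arbitrary.

**Definition 1.** *A CCS $S^*$ is $(\varepsilon,\delta)$-causal if there are $\pi_0,\pi_1\in[0,1]$ with $|\pi_0-\pi_1|=\varepsilon>0$, and $\lambda_1,\dots,\lambda_n\in[0,1]$, such that*
$$\mathbb P(y_i=1)=\pi_1+\lambda_i(\pi_0-\pi_1),\qquad \lambda_i=0\ \text{ for } i\in\mathcal I(S^*),\qquad \bar\lambda([n])\ge2\delta .$$
*Here $\bar\lambda(F)$ is the mean of $\lambda_i$ over $F$. We let $n^*=|\mathcal I(S^*)|$, and let $N^*$ be the number of CCSs that contain $S^*$.*

Carriers thus have penetrance $\pi_1$. The risks of non-carriers may vary with lineage or with other determinants, as long as they stay on one side of $\pi_1$. The goal is to report a CCS $\hat S\supseteq S^*$ with $\bar\lambda(\mathcal I(\hat S))\le\delta$.

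In the *two-risk model*, every non-carrier has $\lambda_i=1$. The last condition of Definition 1 then reads $n^*\le(1-2\delta)n$. The goal becomes that $\mathcal I(\hat S)$ contain every carrier, and that at most a fraction $\delta$ of it be non-carriers.

Running times count an arithmetic operation, or a draw from an explicit finite distribution, as one step. Proofs are in Supplementary S-1.

## 2 Background on testability, closure and noise

### 2.1 What Tarone's factor measures

Let $\mathsf p(S)$ be the two-sided p-value of Fisher's exact test, defined as twice the smaller tail and capped at 1. Let $\mathsf p^\star(S)$ be its minimum over all tables with the same margins. At level $\alpha$, the factor $k_0$ is the smallest positive integer $k$ such that at most $k$ CCSs have $\mathsf p^\star(S)\le\alpha/k$. `CALDERA` reports the CCSs with $\mathsf p(S)\le\alpha/k_0$. Note that $k_0$ is random, since it depends on the number of cases.

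On a logarithmic scale, $k_0$ accounts for all of $\mathcal C$ up to logarithmic factors.

**Lemma 1.** *If all four margins of the table of $S$ are at least $h$, then $\mathsf p^\star(S)\le2^{1-h}$. If the numbers of cases and of controls both exceed $h_0=\log_2(2k_0/\alpha)$, then $|\mathcal C|\le k_0+2p(n+1)^{h_0}$.*

### 2.2 Using non-carriers to delimit a subgraph

Fix a root node $r$. For $K\subseteq[n]$, delete every node carried by a sample of $K$. Let $S_r(K)$ be the connected component of $r$ in what remains, or the empty set if $r$ is deleted.

A *monotone circuit* consists of inputs, constants, and AND and OR gates with two arguments. Its size counts all of these. We identify sets with their indicator vectors.

**Lemma 2.** *The set $S_r(K)$ is empty or a CCS, and its pattern avoids $K$. It contains every connected $S\ni r$ whose pattern avoids $K$. The map $K\mapsto[n]\setminus\mathcal I(S_r(K))$ has an explicit monotone circuit of size $O(p^3\log(2p)+np)$ and depth $O(\log^2(2np))$.*

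### 2.3 Drawing several readings from one phenotype

We never observe a clean set of non-carriers. We work with the following substitute.

**Definition 2.** *A $\sigma$-reading of a hidden set $W\subseteq U$ is a random vector $\xi\in\mathbb R^U$ with independent coordinates, such that $\mathbb E\xi_i=\mathbf 1_W(i)$ and $\operatorname{Var}\xi_i\le\sigma^2$.*

Our algorithm is adaptive and needs fresh readings at each stage. The next lemma supplies them. It is a variant of the rejection kernels and cloning maps of Ma and Wu [2015] and Brennan et al. [2018].

**Lemma 3.** *Let $|\pi_0-\pi_1|=\varepsilon>0$, let $M\ge1$ be an integer, let $x\ge1$, and put $\sigma=10\sqrt{Mx}/\varepsilon$. There is a polynomial-time randomized map from a bit $y$ to $\{-\sigma,\sigma\}^M$ with the following properties.*

- *If $y\sim\mathrm{Bernoulli}(\pi_1)$, the coordinates are independent with mean 0.*
- *If $y\sim\mathrm{Bernoulli}(\pi_0)$, their law is within total variation $4e^{-x}$ of independent coordinates with mean 1.*

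## 3 Replacing enumeration by circuit evaluation with `TEPHRA`

### 3.1 Properties needed for a noisy evaluation

In Sections 3.1–3.4, $U$ is a set of size $m$ and $W\subseteq U$ is hidden. A map $\Phi:2^U\to2^U$ with $K\subseteq\Phi(K)$ for all $K$ is given by a monotone circuit of size $s\ge2$ and depth $D\ge1$. From readings of $W$, we want a set $\hat W$ that covers most of $W$ and has *no* element outside $\Phi(W)$. The second requirement matters because one carrier mistaken for a non-carrier can cut the causal subgraph.

Following Razborov [1985], we attach to every gate $g$ a family $H_g$ of sets of size at most $w$. We want three properties.

- *Soundness:* $g(W\cup e)=1$ for all $e\in H_g$.
- *Completeness:* a typical sparse random subset $K$ of $W$ with $g(K)=1$ contains a member of $H_g$.
- *Smallness:* such a $K$ rarely contains a nonempty member of $H_g$.

If $g$ usually accepts $K$, the last two properties force $\emptyset\in H_g$. Soundness then certifies that $g(W)=1$.

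Proofs of circuit lower bounds keep $H_g$ small by replacing sunflowers with their cores. This is harmless on a sufficiently random input [Rossman, 2014, Alweiss et al., 2021, Cavalar et al., 2026]. Our $W$ is arbitrary, so we must test each replacement against the data and deal with the families that fail the test.

Fix an integer $w\ge1$, an accuracy $\delta\in(0,1/2]$ and a noise level $\sigma\ge1$. Set
$$\tau=\frac{\delta}{16},\qquad \eta=\frac{\tau^3}{320w^2},\qquad \theta_j=\frac{\eta^j}{(j!)^4},\qquad Q=\frac{200\sigma^2w^9}{\eta^2}.$$

### 3.2 Testing for cores

Let $\mu$ give weights in $[0,1]$ to the $k$-subsets of $U$, where $1\le k\le w$. For $|A|=k-j$ with $j\ge0$, define
$$d(A)=\sum_{e\supseteq A}\mu(e),\qquad z_\mu(A)=\sum_{e\supseteq A,\ e\setminus A\subseteq W}\mu(e),\qquad t(A)=\theta_j\sqrt{Q^jd(A)} .$$
The quantities $d$ and $t$ always refer to the initial weights.

The *core test* has a parameter $a\in\{0,1\}$ and an odd repetition count $q$. It starts from $\mu_0=\mu$. For $j=1,\dots,k-a$, it takes $q$ fresh readings. For each $A$ of size $k-j$ with $d(A)>0$, it computes the median over these readings of
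$$X(A)=\sum_{e\supseteq A}\mu_{j-1}(e)\prod_{i\in e\setminus A}\xi_i .$$
It declares $A$ a *core* if the median is at least $t(A)$. It then obtains $\mu_j$ from $\mu_{j-1}$ by giving weight zero to every set that contains a core. Call the final weights $\mu'$.

**Lemma 4.** *With probability at least $1-(m+1)^w3^{-q/2}$:*

*(i) every core $A$ satisfies $z_\mu(A)\ge t(A)/2>0$;*

*(ii) $z_{\mu'}(A)\le2t(A)$ whenever $a\le|A|\le k$.*

We say that the test *fails* if (i) or (ii) is false.

### 3.3 Sweeping the circuit

If a large family survives the core test, few of its members lie inside $W$, and we would like to discard it. Doing so independently at many gates could discard every small subset of $W$. We therefore record the discards in one *ledger* $\mathcal F$, a family of nonempty sets. Its degrees are capped greedily, as in the balanced supersaturation arguments of Morris and Saxton [2016].

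A set $f\in\mathcal F$ has *mass* $\nu(f)=Q^{1-|f|}/2$. The *load* of a nonempty set $A$ is $\ell(A)=\sum_{f\in\mathcal F,\,f\supseteq A}\nu(f)$. We call $A$ *saturated* if $\ell(A)\ge Q^{1-|A|}/2$. Given a set $P\subseteq U$ of samples put aside, a set is *alive* if it avoids $P$ and has no saturated subset. A set that enters the ledger is saturated from then on.

**Algorithm 1** Sweep, given $P$

1. Set $\mathcal F=\emptyset$. Set $H_g=\{\{i\}\}$ for input $i$, $H_g=\{\emptyset\}$ for the constant 1, and $H_g=\emptyset$ for the constant 0.
2. For each depth $1,\dots,D$:
   1. Initialize each gate $g$ of this depth from its arguments $g',g''$. For OR, take $H_g=H_{g'}\cup H_{g''}$. For AND, take all unions $e'\cup e''$ of size at most $w$, with $e'\in H_{g'}$ and $e''\in H_{g''}$.
   2. For $k=w,\dots,1$, perform $R=\lceil w\log_2m\rceil$ rounds. In each round, process every gate $g$ of this depth whose family $\mathcal E_g$ of $k$-sets at the start of the round has more than $Q^k$ members:
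      - Run the core test with $a=0$ on the indicator of $\mathcal E_g$. All gates in the round share one batch of fresh readings.
      - Remove from $H_g$ the $k$-sets that contain a core, and insert the cores.
      - While $H_g$ has more than $|\mathcal E_g|/2$ alive $k$-sets, add a uniformly random one of them to $\mathcal F$.
      - Remove from $H_g$ the $k$-sets that are not alive.

We measure the part of the ledger that lies inside $W$ by
$$\Psi=\sum_{f\in\mathcal F,\ f\subseteq W}\nu(f)/\theta_{|f|}.$$

**Lemma 5.** *At the end of a sweep:*

*(i) $\ell(A)\le Q^{1-|A|}$ for all nonempty $A$, the ledger has total mass at most $m$, and each $H_g$ has at most $Q^k$ members of size $k$.*

*(ii) Suppose that $K$ is alive and contains no member of size greater than $w/2$ of any $H_g$. Then $K$ contains a member of $H_g$ for every $g$ with $g(K)=1$.*

*(iii) If no core test fails, then $g(W\cup e)=1$ for all $g$ and all $e\in H_g$.*

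*(iv) The probability that no core test fails and $\Psi>8m$ is at most $e^{-\eta m}$.*

### 3.4 Putting samples aside when the ledger is heavy

If many singletons are saturated, Lemma 5(ii) says little about subsets of $W$. In that case we extract from the ledger many samples that lie mostly outside $W$. This step is a noisy analogue of the container method [Balogh et al., 2015, Saxton and Thomason, 2015].

Start from the masses $\nu$ and, for $k=w,\dots,2$, proceed as follows.

1. Let $\nu_k$ be the current mass on $k$-sets. Run the core test with $a=1$ on $\mu=Q^{k-1}\nu_k$.
2. Move the mass of each $k$-set that contains a core to one such core.
3. Move the mass of every other $k$-set $e$ to $e\setminus\{\min e\}$, for a fixed order on $U$.

All the mass ends on singletons. We call the mass $b(i)$ on $\{i\}$ the *blame* of $i$.

**Lemma 6.** *The weights $\mu$ and $b$ lie in $[0,1]$, and $b$ vanishes on $P$. If $\Psi\le8m$ and no core test fails, then $\sum_{i\in W}b(i)\le20\eta m$.*

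The procedure `Certify` starts with $P=\emptyset$ and runs a sweep. If more than $\tau m$ singletons are saturated, it adds $\{i:b(i)\ge\tau/(4w)\}$ to $P$ and starts a new sweep. Otherwise it returns
$$\hat W=\{i:\emptyset\in H_{g_i}\},$$
where $g_i$ is the output gate for the event $i\in\Phi(K)$.

**Theorem 1.** *Let $\beta\in(0,1/2]$, and let $\Phi$ be as in Section 3.1. For a suitable $q$, `Certify` runs in time $(s/\beta)^{O(1)}(\sigma w/\delta)^{O(w)}$. It uses at most $(wD\ln(s/\beta)/\delta)^{O(1)}$ independent $\sigma$-readings of $W$, a bound that does not depend on $\sigma$.*

*Suppose that $\Phi$ takes at most $N$ values on the subsets of $W$, and that*
$$m\ \ge\ C\sigma^2w^{15}\delta^{-8}(8s)^{2/w}\ln(N/\beta)\tag{1}$$
*for a large absolute constant $C$. Then, with probability at least $1-\beta$,*
$$\hat W\subseteq\Phi(W)\qquad\text{and}\qquad|W\setminus\hat W|\le\delta m .$$

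The running time does not depend on $N$, and the algorithm does not need to know it.

### 3.5 Searching and testing

`TEPHRA` searches on half of the samples and tests on the other half, as in the holdout method of Webb [2007]. Its parameters are $\alpha,\beta,\delta\in(0,1/2]$ and $\gamma\in(0,1]$. Put
$$L=\ln\frac{np}{\alpha\beta\delta},\qquad J=\lfloor\log_2n\rfloor+1,$$
and let $s,D$ be the bounds of Lemma 2.

**Algorithm 2** `TEPHRA`

1. Put each sample in a training set $T$ independently with probability $1/2$. Step 2 uses only the samples in $T$.
2. For each root $r$, and each ordered pair $(\pi_0',\pi_1')$ of distinct multiples of $1/\lceil8n/\beta\rceil$ in $[0,1]$:
   1. Set $\varepsilon'=|\pi_0'-\pi_1'|$, $\Lambda_0=(L/\delta)(\varepsilon')^{-\gamma}$ and $w=\lceil2\ln(8s)/\ln\Lambda_0\rceil$.
   2. Apply Lemma 3 independently to each training phenotype, with risks $\pi_0',\pi_1'$ and $x=\ln(32n/\beta)$. Take $M$ to be the total number of readings allowed by Theorem 1 for the $J$ calls below.
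   3. Set $B_0=\emptyset$. For $j=0,\dots,J-1$:
      - Let $U_j=T\cap\mathcal I(S_r(B_j))$. If $U_j$ is empty, leave this loop.
      - Define $\Phi_j(K)=U_j\setminus\mathcal I(S_r(B_j\cup K))$ for $K\subseteq U_j$.
      - Run `Certify` on $\Phi_j$ with fresh readings, accuracy $\delta/8$ and failure probability $\beta/(4J)$. Call its output $\hat W_j$.
      - Set $B_{j+1}=B_j\cup\hat W_j$. Add $S_r(B_{j+1})$ to a list of candidates if it is nonempty.
3. Apply Fisher's test to each candidate on the samples outside $T$. Report those whose p-value is at most $\alpha$ divided by the number of candidates.

**Theorem 2.** *`TEPHRA` runs in time $(np/(\alpha\beta\delta))^{O(1/\gamma)}$ on every input. It reports only CCSs, and controls the FWER at level $\alpha$ for every distribution of i.i.d. samples.*

*Moreover, there is an absolute constant $c$ with the following property. Suppose that $S^*$ is $(\varepsilon,\delta)$-causal and*
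$$\varepsilon^{2+\gamma}\,n^*\ \ge\ (L/\delta)^c\ln(2N^*).\tag{2}$$
*Then, with probability at least $1-\beta$, `TEPHRA` reports a CCS $\hat S$ such that*
$$\hat S\supseteq S^*,\qquad \bar\lambda(\mathcal I(\hat S))\le\delta,\qquad \mathsf p(\hat S)\le2e^{-\delta^2\varepsilon^2n^*/8}.\tag{3}$$

Here $\mathsf p(\hat S)$ is computed on all $n$ samples. Nothing is assumed about the size or shape of $S^*$, the structure of $G$, or the overlaps between patterns.

## 4 Comparison with `CALDERA`

### 4.1 Speed gains at comparable power

**Theorem 3.** *There is an absolute constant $c'$ with the following property. Let $S^*$ be $(\varepsilon,\delta)$-causal.*

*(a) Outside an event of probability $\beta$, the inequality*
$$\varepsilon^{2+\gamma}n^*\ \ge\ (L/\delta)^{c'}\ln(k_0/\alpha)\tag{4}$$
*implies that `TEPHRA` reports a CCS that satisfies (3) and is also reported by `CALDERA`.*

*(b) In the two-risk model with $0<\pi_0<1$, outside an event of probability $\beta$, `CALDERA` reports $S^*$ only if*
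$$\varepsilon^2n^*\ >\ \pi_0(1-\pi_0)\ln(\beta^2k_0/\alpha).$$

For fixed risks and parameters, the two conditions differ by a polylogarithmic factor, and `TEPHRA` runs in polynomial time however large $k_0$ is. For vanishing effects there is a further factor $\varepsilon^{-\gamma}$. Taking $\gamma=1/\ln(3n)$ makes that factor constant whenever (4) holds, with a quasi-polynomial running time.

### 4.2 Power gains for polymorphic determinants

Variation inside a causal gene creates CCSs and inflates $k_0$. Condition (2) counts only the CCSs that contain the whole gene.

To see the difference, let $4$ divide $n$ and let $1\le d\le n/4$. Take a path with $n-d$ nodes and attach a leaf to each of its first $d$ nodes. Let each node be carried by one sample of its own. Let $S^*$ consist of the leaves and the first $n/2-d$ nodes of the path. Use the two-risk model with $\pi_0=0.5$ and $\pi_1=0.6$.

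**Proposition 1.** *Fix $\alpha,\beta,\gamma$ and $\delta\le1/4$. For large $n$ and every $d$, `TEPHRA` achieves (3) with probability at least $1-\beta$. With probability tending to 1, every single node has p-value at least $1/2$, and $k_0>\alpha2^{d-1}$. If $d=n/4$, the probability that `CALDERA` reports $S^*$ tends to 0.*

## 5 Discussion

Under constant penetrance, a causal subgraph can be detected and approximately recovered without enumerating the testable subgraphs, on any graph. For fixed risks, the price is at most a polylogarithmic factor in the number of carriers. Apart from counting CCSs, the proof uses the graph only through Lemma 2. It therefore suggests that monotone circuit complexity is a useful measure of which pattern families can be mined under noise.

The circuit assumption in Theorem 1 is unlikely to be replaceable by polynomial-time computability. Label the samples with random vectors of $\mathbb F_2^d$, and let $W$ be those in a hidden hyperplane. Let $\Phi(K)$ be the samples in the span of $K$. This map is monotone, is easy to compute and takes at most $2^{d^2}$ values. Lemma 3 turns noisy parities into readings of $W$, and a subset containing most of $W$ reveals the hyperplane. Such an extension would therefore learn parity with noise in polynomial time.

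Several limitations remain. The proof produces a power of $L$ close to 30 and large constants, so `TEPHRA` is not a replacement for `CALDERA` at current sample sizes. It does not list all significant CCSs, of which there can be exponentially many. It controls the extra carriers of $\hat S$, but not its extra nodes. Finally, we have not treated stratified tests, or penetrance that varies in an unknown way among carriers.

## References

C. Aksoylar, L. Orecchia, and V. Saligrama. Connected subgraph detection with mirror descent on SDPs. *ICML*, 2017.

R. Alweiss, S. Lovett, K. Wu, and J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 194, 2021.

D. Angluin and P. Laird. Learning from noisy examples. *Machine Learning*, 2, 1988.

P. Auer and N. Cesa-Bianchi. On-line learning with malicious noise and the closure algorithm. *Annals of Mathematics and Artificial Intelligence*, 23, 1998.

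J. Balogh, R. Morris, and W. Samotij. Independent sets in hypergraphs. *Journal of the AMS*, 28, 2015.

A. Blum, A. Kalai, and H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. *Journal of the ACM*, 50, 2003.

A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Occam's razor. *Information Processing Letters*, 24, 1987.

M. Boley, T. Horváth, A. Poigné, and S. Wrobel. Listing closed sets of strongly accessible set systems with applications to data mining. *Theoretical Computer Science*, 411, 2010.

M. Brennan, G. Bresler, and W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*, 2018.

B. Cavalar, T. Borém Fabris, P. Mukhopadhyay, S. Srinivasan, and A. Yehudayoff. Derandomized sunflowers and radical lower bounds. arXiv:2611.23109, 2026.

V. Feldman, P. Gopalan, S. Khot, and A. Ponnuswami. On agnostic learning of parities, monomials, and halfspaces. *SIAM Journal on Computing*, 39, 2009.

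D. Helmbold, R. Sloan, and M. Warmuth. Learning nested differences of intersection-closed concept classes. *Machine Learning*, 5, 1990.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 58, 1963.

M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45, 1998.

F. Llinares-López, M. Sugiyama, L. Papaxanthos, and K. Borgwardt. Fast and memory-efficient significant pattern mining via permutation testing. *KDD*, 2015.

Z. Ma and Y. Wu. Computational barriers in minimax submatrix detection. *Annals of Statistics*, 43, 2015.

S. Minato, T. Uno, K. Tsuda, A. Terada, and J. Sese. A fast method of statistical assessment for combinatorial hypotheses based on frequent itemset enumeration. *ECML PKDD*, 2014.

R. Morris and D. Saxton. The number of $C_{2\ell}$-free graphs. *Advances in Mathematics*, 298, 2016.

J. Qian and V. Saligrama. Efficient minimax signal detection on graphs. *NeurIPS*, 2014.

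A. Razborov. Lower bounds on the monotone complexity of some Boolean functions. *Doklady Akademii Nauk SSSR*, 281, 1985.

B. Rossman. The monotone complexity of $k$-clique on random graphs. *SIAM Journal on Computing*, 43, 2014.

H. Roux de Bézieux, L. Lima, F. Perraudeau, A. Mary, S. Dudoit, and L. Jacob. CALDERA: Finding all significant de Bruijn subgraphs for bacterial GWAS. Preprint, 2021.

D. Saxton and A. Thomason. Hypergraph containers. *Inventiones Mathematicae*, 201, 2015.

J. Sese, A. Terada, Y. Saito, and K. Tsuda. Statistically significant subgraphs for genome-wide association study. *Workshop on Statistically Sound Data Mining*, 2014.

J. Sharpnack, A. Krishnamurthy, and A. Singh. Near-optimal anomaly detection in graphs using Lovász extended scan statistic. *NeurIPS*, 2013.

R. Tarone. A modified Bonferroni method for discrete data. *Biometrics*, 46, 1990.

A. Terada, M. Okada-Hatakeyama, K. Tsuda, and J. Sese. Statistical significance of combinatorial regulations. *PNAS*, 110, 2013.

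G. Webb. Discovering significant patterns. *Machine Learning*, 68, 2007.

## S-1 Proofs

We use two standard inequalities. Consider the mean of $h$ independent $[0,1]$-valued variables, or of $h$ draws without replacement from a population in $[0,1]$. It deviates from its expectation by at least $x$ in a given direction with probability at most $e^{-2hx^2}$ [Hoeffding, 1963]. By Chernoff's bound, a sum of independent Bernoulli variables with expectation $E$ is below $E/2$ with probability at most $e^{-E/8}$.

### S-1.1 Lemma 1: Tarone's factor and the number of CCSs

Fisher's test is invariant under transposing the table and under swapping its rows or columns. We may thus assume that the smallest margin, $h'\ge h$, is a column total. Let $n'\le n/2$ be the smaller row total. The extreme table that puts the whole column in that row has tail probability
$$\binom{n'}{h'}\Big/\binom n{h'}\le(n'/n)^{h'}\le2^{-h}.$$
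This proves the first claim.

At most $k_0$ CCSs have $\mathsf p^\star\le\alpha/k_0$. By the first claim, every other CCS has a margin below $h_0$. Its pattern or the complement of its pattern therefore has fewer than $h_0$ elements. There are at most $2(n+1)^{h_0}$ such patterns. A CCS with pattern $F$ is a connected component of the graph induced by $\{v:\mathcal I(v)\subseteq F\}$, so each pattern belongs to at most $p$ CCSs. ∎

### S-1.2 Lemma 2: the closure and its circuit

The pattern of $S_r(K)$ avoids $K$ by construction. Every neighbor of $S_r(K)$ was deleted, so it is carried by a sample of $K$, and adding it enlarges the pattern. Hence $S_r(K)$ is closed if it is nonempty. A connected set containing $r$ whose pattern avoids $K$ has no deleted node, so it lies in $S_r(K)$.

The circuit uses repeated squaring. Let $a_v$ be the OR of the inputs in $\mathcal I(v)$. Let $g^0_{uv}=a_u\vee a_v$ if $u$ and $v$ are equal or adjacent, and $g^0_{uv}=1$ otherwise. Put
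$$g^{j+1}_{uv}=\bigwedge_{x}\big(g^j_{ux}\vee g^j_{xv}\big).$$
Then $g^j_{uv}=0$ exactly when some walk with at most $2^j$ edges joins $u$ to $v$ without using a deleted node. The output for sample $i$ is the AND of $g^{\lceil\log_2p\rceil}_{rv}$ over the nodes $v$ that $i$ carries. Implementing the large gates by balanced binary trees gives the stated bounds. ∎

### S-1.3 Lemma 3: independent readings

Let $\kappa=1/\sigma$. Let $P_0$ and $P_\kappa$ be the product laws on $\omega\in\{-1,1\}^M$ with coordinate means $0$ and $\kappa$. Their likelihood ratio is $Z=\prod_j(1+\kappa\omega_j)$. Define
$$h_0=(Z-1)\mathbf 1\{|Z-1|\le\varepsilon/2\},\qquad h=h_0-\mathbb E_0h_0 .$$
Then $\mathbb E_0h=0$ and $|h|\le\varepsilon$. Given $y$, draw $\omega$ with density
$$1+\frac{y-\pi_1}{\pi_0-\pi_1}h(\omega)$$
with respect to $P_0$, and output $\sigma\omega$. The density is nonnegative. It depends only on $\sum_j\omega_j$, so it can be sampled in polynomial time.

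If $y\sim\mathrm{Bernoulli}(\pi_1)$, then $\omega\sim P_0$. If $y\sim\mathrm{Bernoulli}(\pi_0)$, then $\omega$ has density $1+h$. Since $\mathbb E_0(Z-1)=0$, its distance from $P_\kappa$ is
$$\tfrac12\mathbb E_0|Z-1-h|\le\mathbb E_0|Z-1-h_0|\le(P_0+P_\kappa)\big(|Z-1|>\varepsilon/2\big).$$
Under either law, with probability at least $1-2e^{-x}$,
$$\Big|\sum_j\omega_j\Big|\le\kappa M+\sqrt{2Mx}\le2\sqrt{Mx}.$$
On this event $|\ln Z|\le2\kappa\sqrt{Mx}+\kappa^2M\le\varepsilon/4$, so $|Z-1|\le\varepsilon/2$. ∎

### S-1.4 Lemma 4: correctness of the core test

We show by induction on $j$ that, unless some median has been inaccurate,
$$z_{\mu_j}(A)\le2t(A)\qquad\text{whenever } k-j\le|A|\le k.$$
For $j=0$ this follows from $\mu(A)\le\sqrt{\mu(A)}$.

Condition on the steps before step $j$, and fix $A$ of size $k-j$ with $d(A)>0$. Write $\xi_i=\mathbf 1_W(i)+\zeta_i$. Expanding the products gives
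$$X(A)=\sum_{B\subseteq U\setminus A,\ |B|\le j}z_{\mu_{j-1}}(A\cup B)\prod_{i\in B}\zeta_i .$$
The $\zeta_i$ are independent and centered, so these monomials are orthogonal. In particular, $\mathbb EX(A)=z_{\mu_{j-1}}(A)$.

We have $\sum_{|B|=b}d(A\cup B)=\binom jbd(A)$ and $\theta_{j-b}/\theta_j\le(w^4/\eta)^b$. The induction hypothesis therefore yields
$$\operatorname{Var}X(A)\le4\sum_{b=1}^j\sigma^{2b}\theta_{j-b}^2Q^{j-b}\binom jbd(A)\le4t(A)^2\sum_{b\ge1}\Big(\frac{\sigma^2w^9}{\eta^2Q}\Big)^b=\frac{4t(A)^2}{199}.$$
By Chebyshev's inequality, $X(A)$ is more than $t(A)/2$ from its mean with probability less than $1/12$. The median is that far from the mean with probability at most $2^q12^{-q/2}=3^{-q/2}$.

Suppose that the median is within $t(A)/2$ of the mean. If $A$ is declared a core, then $z_\mu(A)\ge z_{\mu_{j-1}}(A)\ge t(A)/2$, and $z_{\mu_j}(A)=0$. Otherwise $z_{\mu_j}(A)\le z_{\mu_{j-1}}(A)\le3t(A)/2$. Sets with $d(A)=0$ satisfy the bound trivially. The bounds for larger sets persist because weights only decrease.

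A union bound over the at most $(m+1)^w$ sets $A$ completes the proof. ∎

### S-1.5 Lemma 5: properties of a sweep

**(i)** A set $f\supseteq A$ enters the ledger only while $A$ is unsaturated, and it adds at most $Q^{1-|A|}/2$ to the load of $A$. Hence $\ell(A)\le Q^{1-|A|}$. The total mass is at most $\sum_i\ell(\{i\})\le m$.

Each while loop terminates, because every set that it selects ceases to be alive. A round in which $g$ is processed at least halves its number of $k$-sets. This number starts at no more than $m^w\le2^R$, so it ends at no more than $Q^k$. Rounds for smaller sizes do not create $k$-sets.

**(ii)** We use induction on the depth. The claim holds for inputs and constants. At an OR gate that accepts $K$, one argument accepts $K$ and supplies a subset of $K$ to the initial $H_g$. At an AND gate that accepts $K$, both arguments supply subsets of $K$. These have size at most $w/2$, so their union is in the initial $H_g$.

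Loads only increase, so every subset of $K$ is alive throughout the sweep. Such a subset leaves $H_g$ only when it is replaced by a core, which is again a subset of $K$.

**(iii)** The claim holds for inputs and constants. The initialization of a gate preserves it, by monotonicity. If a core $A$ is inserted, then $z_\mu(A)>0$ by Lemma 4(i). Some earlier member $e\supseteq A$ of $H_g$ therefore has $e\setminus A\subseteq W$, and $W\cup A=W\cup e$.

**(iv)** Count only the additions to the ledger made before the first failure of a core test. After a successful test on $\mathcal E_g$, Lemma 4(ii) with $A=\emptyset$ bounds the number of remaining $k$-sets inside $W$ by
$$2\theta_k\sqrt{Q^k|\mathcal E_g|}\le2\theta_k|\mathcal E_g|.$$
Each addition $f$ is uniform among more than $|\mathcal E_g|/2$ of the remaining sets. Given the past, it thus lies inside $W$ with probability at most $4\theta_k$. Its size $k$ and its mass $\nu(f)$ are known before it is drawn.

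Let $Y=\eta\nu(f)\mathbf 1\{f\subseteq W\}/\theta_k$ be the resulting increment of $\eta\Psi$. Since $Q\ge w^4/\eta$, we have $\theta_kQ^{k-1}\ge\eta$, and so $Y\in[0,1]$. Hence
$$\mathbb E[e^Y\mid\text{past}]\le\exp\big((e-1)\,4\eta\nu(f)\big)\le e^{7\eta\nu(f)} .$$
It follows that $\exp\big(\eta\Psi-7\eta\sum_f\nu(f)\big)$ is a supermartingale along the counted additions. The total mass is at most $m$, so Markov's inequality bounds the probability of $\Psi>8m$ by $e^{-\eta m}$. ∎

### S-1.6 Lemma 6: little blame falls inside $W$

Moving mass from a set to a subset does not increase any load. By Lemma 5(i), at stage $k$ we therefore have $d(A)\le Q^{k-|A|}$ for all nonempty $A$. In particular $\mu\le1$. The same load bound gives $b\le1$. Ledger sets avoid $P$, so $b$ vanishes there.

For nonempty $A$ of size $k-j$, the bound on $d(A)$ gives
$$\theta_jd(A)\le t(A)\le\theta_jQ^j .\tag{5}$$
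Write $\theta_ku_k$ for the mass on $k$-subsets of $W$ once all larger sizes have been processed. We bound the three contributions to $u_h$, for $1\le h\le w$.

*Initial mass.* This contributes at most $\Psi\le8m$.

*Mass moved to cores at a stage $k>h$.* A core $A$ of size $h$ receives at most $Q^{1-k}d(A)$. By (5) and Lemma 4(i), this is at most $2Q^{1-k}z_\mu(A)/\theta_{k-h}$. Moreover,
$$Q^{1-k}\sum_{A\subseteq W,\ |A|=h}z_\mu(A)=\binom kh\theta_ku_k .$$
The contribution to $u_h$ is thus at most
$$2\binom kh\frac{\theta_k}{\theta_h\theta_{k-h}}u_k=2\binom kh^{-3}u_k\le\frac{2u_k}{k^3}.$$

*Mass moved by removing an element at stage $k=h+1$.* By Lemma 4(ii) and (5), the part that lands inside $W$ is at most
$$Q^{1-k}\sum_{i\in U}z_{\mu'}(\{i\})\le2\theta_hm.$$
It contributes at most $2m$ to $u_h$.

Since $\sum_{k\ge2}2/k^3<1/2$, we obtain $u_h\le10m+\frac12\max_ku_k$ for every $h$. Hence $\max_ku_k\le20m$, and $\sum_{i\in W}b(i)=\theta_1u_1\le20\eta m$. ∎

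### S-1.7 Theorem 1: correctness and cost of `Certify`

**Number of sweeps.** If more than $\tau m$ singletons are saturated, then $\sum_i\ell(\{i\})>\tau m/2$. Ledger sets have size at most $w$, so the total mass exceeds $\tau m/(2w)$. Samples with blame below $\tau/(4w)$ account for at most half of this amount. Since $b\le1$, at least $\tau m/(4w)$ new samples enter $P$. There are thus at most $4w/\tau$ restarts, whatever the readings.

**Cost and failure probability.** There are at most $(4w/\tau+1)(swR+w)$ core tests. We can therefore choose
$$q=O\big(w\ln(m+1)+\ln(sw/(\delta\beta))\big)$$
so that some test fails with probability at most $\beta/2$. Sharing readings within a round is harmless, because all the families tested are fixed before those readings are drawn. By Lemma 5(iv) and (1), the probability that no test fails but some sweep has $\Psi>8m$ is at most $(4w/\tau+1)e^{-\eta m}\le\beta/2$.

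The number of readings is at most $(4w/\tau+1)(DwR+w)wq$. A finished family has at most $2Q^w$ members, so an initial family has at most $4Q^{2w}$. The ledger has at most $2mQ^w$ members. Every other set that is examined is a subset of one of these members, and each member has at most $2^w$ subsets. Since $m\le s$, the stated bounds on time and readings follow.

From now on, suppose that no test fails and that every sweep has $\Psi\le8m$.

**No false certificate.** If $\emptyset\in H_{g_i}$, then $g_i(W)=1$ by Lemma 5(iii). Thus $\hat W\subseteq\Phi(W)$.

**Few samples of $W$ are put aside.** By Lemma 6, a restart adds at most $80\eta wm/\tau$ elements of $W$ to $P$. In total,
$$|P\cap W|\le320\eta w^2m/\tau^2=\tau m.$$

**Most of $W$ is certified.** Fix the outcome of the last sweep, and put
$$\Lambda=\frac{4w^2}\tau(8s)^{2/w},\qquad\rho=\frac1{\Lambda Q}.$$
Condition (1) implies $\Lambda Q\ln N\le\tau m$.

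For the analysis only, let $K$ contain each element of $W$ independently with probability $\rho$. Obtain $K'$ from $K$ by removing $P$ and every element of a saturated subset of $K$. Then $K'$ is alive.

At most $\tau m$ singletons are saturated. For $h\ge2$, the loads of all $h$-sets sum to at most $\binom whm$, so at most $2\binom whQ^{h-1}m$ of them are saturated. Using $h\binom wh\le w^h$, we get
$$\mathbb E|K\setminus K'|\le2\rho\tau m+2\rho mw\sum_{h\ge2}(w/\Lambda)^{h-1}\le3\rho\tau m.\tag{6}$$

We now apply an Occam argument [Blumer et al., 1987]. For each value $F$ of $\Phi$ on the subsets of $W$, let $Y_F=\rho|W\setminus F|/2-|K\setminus F|$. Then
$$\mathbb Ee^{Y_F}=\big(e^{\rho/2}(1-\rho+\rho/e)\big)^{|W\setminus F|}\le1 .$$
Jensen's inequality gives $\mathbb E\max_FY_F\le\ln N$. Take $F=\Phi(K')$, which contains $K'$, so that $|K\setminus F|\le|K\setminus K'|$. By (6),
$$\mathbb E|W\setminus\Phi(K')|\le\frac2\rho(\ln N+3\rho\tau m)\le8\tau m.\tag{7}$$

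On the other hand, Lemma 5(i) bounds the probability that $K$ contains a member of size greater than $w/2$ of some $H_g$ by
$$s\sum_{k>w/2}(Q\rho)^k\le2s\Lambda^{-w/2}\le\tfrac14 .$$
Let $i\in W\setminus\hat W$. All members of $H_{g_i}$ are nonempty, so $K$ contains one with probability at most $\sum_{k\ge1}\Lambda^{-k}\le1/4$. If neither event occurs, Lemma 5(ii) applied to $K'$ shows that $i\notin\Phi(K')$. Hence
$$\mathbb E|W\setminus\Phi(K')|\ge|W\setminus\hat W|/2.$$
With (7), this gives $|W\setminus\hat W|\le16\tau m=\delta m$. ∎

### S-1.8 Theorem 2: guarantees of `TEPHRA`

**Running time.** A circuit for $\Phi_j$ is obtained from Lemma 2 on the training samples. Fix the inputs in $B_j$ to 1, fix the other inputs outside $U_j$ to 0, and keep the outputs in $U_j$. The same lemma gives $K\subseteq\Phi_j(K)$.

We have $w=O(L)$ and $D=O(L^2)$. Hence $M\le(L/\delta)^{O(1)}$ and
$$\sigma\le(L/\delta)^{O(1)}/\varepsilon'.\tag{8}$$
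It follows that $\sigma w/\delta\le\Lambda_0^{O(1/\gamma)}$. The choice of $w$ gives $\Lambda_0^w\le64s^2\Lambda_0$, and the grid gives $\varepsilon'\ge1/\lceil8n/\beta\rceil$. By Theorem 1, each call to `Certify` takes time $e^{O(L/\gamma)}$. There are $e^{O(L)}$ calls and at most as many candidates.

**FWER.** The candidates are CCSs by Lemma 2. Given $T$, the training data and the internal randomness, they form a fixed list of node sets, and the remaining samples are still i.i.d. Fisher's test is valid for each true null hypothesis in the list. Bonferroni's inequality then bounds the FWER by $\alpha$.

**A hidden set.** Generate the phenotypes as follows. Put each $i$ in a set $W$ independently with probability $\lambda_i$. Then draw $y_i$ with risk $\pi_0$ if $i\in W$, and with risk $\pi_1$ otherwise. This gives the law of Definition 1, and $W\cap\mathcal I(S^*)=\emptyset$.

Put $\kappa=\delta\varepsilon/100$. Let $F$ be either $[n]$ or the pattern of a CCS containing $S^*$. Consider the means over $i\in F$ of
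$$\mathbf 1\{i\in T\},\qquad \mathbf 1\{i\in T\cap W\},\qquad y_i,\qquad y_i\mathbf 1\{i\notin T\}.$$
Let $\Omega$ be the event that all these means, for all such $F$, are within $\kappa$ of their expectations. Since $|F|\ge n^*$, Hoeffding's inequality and (2) give, for large $c$,
$$\mathbb P(\Omega^c)\le8(N^*+1)e^{-2\kappa^2n^*}\le\beta/2 .$$

**The search.** Condition on $T$ and $W$ with $|T\cap\mathcal I(S^*)|\ge n^*/4$, as holds on $\Omega$. Consider a run with $r\in S^*$ and with the grid points nearest to $\pi_0,\pi_1$. Condition (2) implies $\varepsilon\ge n^{-1/2}$, so $\varepsilon'\ge\varepsilon/2$.

Rounding the risks changes the law of the phenotypes by at most $\beta/8$ in total variation. Lemma 3 costs a further $4ne^{-x}=\beta/8$. At a total price of $\beta/4$, we may thus treat the readings as exact independent $\sigma$-readings of $W\cap T$.

We show by induction that $B_j\cap\mathcal I(S^*)=\emptyset$ as long as the calls to `Certify` succeed. Suppose that this holds for $j$. By Lemma 2, $S_r(B_j\cup K)$ is a CCS containing $S^*$ for every $K\subseteq W\cap U_j$. This has three consequences:

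- $|U_j|\ge n^*/4$;
- $\Phi_j$ takes at most $N^*$ values on the subsets of $W\cap U_j$;
- $\Phi_j(W\cap U_j)$ avoids $\mathcal I(S^*)$.

By (8) and $(8s)^{2/w}\le\Lambda_0$, the right side of (1) for this call is at most $(L/\delta)^{O(1)}\varepsilon^{-2-\gamma}\ln(2N^*)$. For large $c$, condition (2) therefore lets us apply Theorem 1. Except with probability $\beta/(4J)$, the set $\hat W_j$ avoids $\mathcal I(S^*)$, which continues the induction. On the same event, since $U_{j+1}\subseteq U_j\setminus\hat W_j$,
$$|W\cap U_{j+1}|\le(\delta/8)|U_j|.$$

With probability at least $1-\beta$, the event $\Omega$ holds and all $J$ calls succeed. Assume this from now on. The sets $U_0,\dots,U_J$ are nonempty and $2^J>n$, so some $j<J$ has $|U_{j+1}|\ge|U_j|/2$. Let $\hat S=S_r(B_{j+1})$ and $F=\mathcal I(\hat S)$. Then $\hat S\supseteq S^*$ and $|F\cap T\cap W|\le(\delta/4)|F|$. On $\Omega$, this gives
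$$\bar\lambda(F)\le\delta/2+2\kappa\le\delta .$$

**The test.** Since $\bar\lambda([n])\ge2\delta$, the mean risks on $F$ and on $[n]$ differ by at least $\delta\varepsilon$. On $\Omega$, the observed frequency of cases in each of these two sets is within $\kappa$ of its mean risk. After restriction to the samples outside $T$, it is within $2\kappa/(1/2-\kappa)\le5\kappa$.

In both the full table and the holdout table, the carriers of $\hat S$ therefore have a case frequency at least $\delta\varepsilon/2$ away from the overall one. In both tables they number at least $n^*/4$. Hoeffding's inequality for sampling without replacement bounds both p-values by $2e^{-\delta^2\varepsilon^2n^*/8}$. By (2), this is at most $\alpha$ divided by the $e^{O(L)}$ candidates. Hence $\hat S$ is reported and satisfies (3). ∎

### S-1.9 Theorem 3: comparison with Tarone's threshold

**(a)** Suppose first that (2) holds. By Theorem 2, a CCS satisfying (3) is reported outside an event of probability $\beta$. If (4) also holds and $c'$ is large, then
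$$\mathsf p(\hat S)\le2(\alpha/k_0)^2\le\alpha/k_0,$$
so `CALDERA` reports $\hat S$ too.

Suppose now that (2) is false. We show that (4) has probability at most $\beta$. Since $k_0/\alpha\ge2$, we may assume that $\varepsilon^{2+\gamma}n^*\ge(L/\delta)^{c'}\ln2$, as otherwise (4) never holds.

By symmetry, take $\pi_1>\pi_0$. The expected number of cases is at least $\pi_1n^*\ge\varepsilon n^*$. The expected number of controls is at least $\varepsilon\sum_i\lambda_i\ge2\delta\varepsilon n$. Both counts are therefore at least $\delta\varepsilon n^*$, except with probability $2e^{-\delta\varepsilon n^*/4}\le\beta$.

If the counts are this large and (4) holds, they exceed $\log_2(2k_0/\alpha)$. Lemma 1 then gives
$$\ln(2N^*)\le\ln(2|\mathcal C|)\le O(L)\ln(k_0/\alpha).$$
When $c'-c$ is a large enough constant, (4) now implies (2), a contradiction.

**(b)** Let $\mathbb P_0$ give every sample the risk $\pi_0$. Then $\mathbb P_0(\mathsf p(S^*)\le x)\le x$ for all $x$. Put $v=\pi_0(1-\pi_0)$. The likelihood ratio of the true law with respect to $\mathbb P_0$ has second moment
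$$(1+\varepsilon^2/v)^{n^*}\le e^{\varepsilon^2n^*/v}.$$
By the Cauchy–Schwarz inequality,
$$\mathbb P\big(\mathsf p(S^*)\le\beta^2e^{-\varepsilon^2n^*/v}\big)\le\beta .$$
Outside this event, $\mathsf p(S^*)\le\alpha/k_0$ implies $\beta^2e^{-\varepsilon^2n^*/v}<\alpha/k_0$, which is the claim. ∎

### S-1.10 Proposition 1: the example

Every nonempty connected set of nodes is closed. We have $n^*=n/2$ and $N^*=n/2+1$, so (2) holds for large $n$ and Theorem 2 applies.

With probability tending to 1, there are at least $n/4$ cases and $n/4$ controls. Both tails of the test of a single node are then at least $1/4$.

On the same event, consider the first $n/4$ nodes of the path together with any subset of the leaves. These are $2^d$ CCSs whose margins are all at least $d$. By Lemma 1, they have $\mathsf p^\star\le2^{1-d}$. They are thus testable at level $\alpha/k$ for every $k\le\alpha2^{d-1}$, and they number more than any such $k$. Hence $k_0>\alpha2^{d-1}$.

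Finally, let $d=n/4$ and apply Theorem 3(b) with failure probability $1/n$. Outside an event of vanishing probability, reporting $S^*$ would require
$$\frac n{200}>\frac14\ln\frac{2^{n/4-1}}{n^2},$$
which is false for large $n$. ∎
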